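# About the overlaps below the de Almeida-Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a replica-symmetric solution can be tested by expanding the one-step free energy around Parisi parameter $\theta=0$ or $\theta=1$. Below the de Almeida-Thouless (AT) line, each expansion produces a new overlap. We ask what these two numbers say about the true equilibrium state. For the Sherrington-Kirkpatrick model in a uniform positive field, at every point below the AT line, we prove that they enclose the whole support of the Parisi measure. We also obtain a tighter enclosure. The smallest overlap exceeds the replica-symmetric overlap on the AT line at the same field, and the largest is below the replica-symmetric overlap on the AT line at the same temperature. Thus the two edge values predicted by the Parisi-Toulouse hypothesis, which is accurate but not exact, are strict bounds. The proof uses Lopatto's recent theorem that the support is an interval.

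## 1 Introduction

The phase diagram of the Sherrington-Kirkpatrick (SK) model in a field has recently been settled. Replica symmetry fails below the line of de Almeida and Thouless [7, 16] and holds elsewhere [10], completing the analysis of [8]. Below the line, the Parisi measure is supported on an interval $[q_-,q_+]$ [12]. The position of this interval is still specified only implicitly, through a variational problem for a nonlinear PDE.

Albanese, Alessandrelli, Annibale and Barra [1] detect the instability of the replica-symmetric (RS) solution, in neural networks and spin glasses, by expanding the one-step replica symmetry breaking (1RSB) free energy in the Parisi parameter $\theta$. The limits $\theta\to0$ and $\theta\to1$ each give a scalar equation for an auxiliary overlap, $\tilde q_0$ or $\tilde q_1$. In [1] these overlaps serve only to locate the instability. They are found numerically to coincide with the RS overlap $\bar q$, and the limit $\theta\to0$ is regarded as unphysical. Indeed $\bar q$ always solves both equations, but below the AT line each has a second root. It is natural to ask how these roots are related to the true overlaps.

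In this work we show that, for the SK model in a positive field,
$$\tilde q_0<q_-<q_+<\tilde q_1$$
everywhere below the line. The two limits therefore play complementary roles, each bounding one edge of the overlap distribution.

The proof passes through a stronger statement. The projection hypothesis of Parisi and Toulouse [13, 17] takes $q_-$ to depend only on the field and $q_+$ only on the temperature, so that both can be read off the AT line. Crisanti, Rizzo and Temesvári [6] found by series and numerics that this is false, but that the errors are small. We prove that they have a fixed sign in the whole phase, in agreement with the data of [6]. To our knowledge, neither enclosure has been proved before. The closest results are the zero-field estimates at the upper edge in [5], and a comparison of $q_-$ with $\bar q$ itself for centered Gaussian fields in [9].

Section 2 states the result. Sections 3 and 4 treat the two edges, and Section 5 treats the limit $\theta\to1$. Appendix A proves two lemmas on the Parisi equation, and Appendices B and C treat the limit $\theta\to0$.

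## 2 The Sherrington-Kirkpatrick model in a field

We consider $N$ Ising spins at inverse temperature $\beta=1/T$, with Hamiltonian
$$H_N(\boldsymbol\sigma|J)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j-h\sum_i\sigma_i,\qquad h>0,$$
where the $J_{ij}$ are independent standard Gaussians. The variables $z,z^{(1)},z^{(2)}$ below are also independent standard Gaussians. The RS overlap $\bar q(\beta,h)$ and the AT parameter are defined by
$$\bar q=\mathbb E\tanh^2\big(\beta(h+z\sqrt{\bar q})\big),\qquad A(\beta,h)=\beta^2\,\mathbb E\operatorname{sech}^4\big(\beta(h+z\sqrt{\bar q})\big).$$
"Below the AT line" means $A>1$. Such a point has two projections on the line,
$$\beta_{AT}(h)=\inf\{\beta':A(\beta',h)>1\},\qquad h_{AT}(\beta)=\sup\{h':A(\beta,h')>1\},$$
at both of which $A=1$. We set
$$q^{AT}_h=\bar q(\beta_{AT}(h),h),\qquad q^{AT}_\beta=\bar q(\beta,h_{AT}(\beta)).$$

Let $g(q_1,q_0)=\beta(h+z^{(1)}\sqrt{q_0}+z^{(2)}\sqrt{q_1-q_0})$, and let $\mathbb E_i$ average over $z^{(i)}$. For $\theta\to0$ and $\theta\to1$ respectively, the 1RSB equations reduce [1] to
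$$x=\Gamma_0(x):=\mathbb E_1\big(\mathbb E_2\tanh g(\bar q,x)\big)^2,\qquad x\in[0,\bar q],\tag{2.1}$$
$$x=\Gamma_1(x):=\mathbb E_1\frac{\mathbb E_2\cosh g(x,\bar q)\tanh^2g(x,\bar q)}{\mathbb E_2\cosh g(x,\bar q)},\qquad x\in[\bar q,1].\tag{2.2}$$

The exact free energy is given by the Parisi formula [14], whose unique minimizer [3] we call $\mu$. Put $\gamma(t)=\beta\mu([0,t])$. The local magnetization $a(t,x)$ and the local field $X_t$ solve
$$\partial_ta+\tfrac12a''+\gamma aa'=0,\qquad a(1,x)=\tanh\beta x,$$
$$dX_t=\gamma(t)a(t,X_t)\,dt+dW_t,\qquad X_0=h,$$
where primes denote $x$-derivatives. We use the following results, rescaled from [12, Theorem 1.1 and Lemmas 2.1, 2.2, 3.1]. For $A>1$, the measure $\mu$ is not a point mass [16].

* **(P1)** If $A>1$, then $\operatorname{supp}\mu=[q_-,q_+]$ with $0<q_-<q_+<1$, and $\gamma$ is smooth on $(q_-,q_+)$ up to the endpoints.
* **(P2)** On $[q_-,q_+]$ we have $\mathbb E\,a(t,X_t)^2=t$ and, by differentiation, $\mathbb E\,a'(t,X_t)^2=1$.
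* **(P3)** For any measurable $\gamma$ with values in $[0,\beta]$, the function $a$ is odd and smooth in $x$, tends to $1$ at $+\infty$, and satisfies $0<a'\le\beta(1-a^2)$. The ratio $a'/\operatorname{sech}^2\beta x$ lies between positive constants, and $\partial_x^ka/a'$ is bounded for each $k\ge1$. Each $\partial_x^ka$ depends continuously, in the uniform norm, on $\gamma\in L^1$.

**Theorem.** *Let $h>0$ and $A=A(\beta,h)>1$. Equations (2.1) and (2.2) each have exactly one solution other than $\bar q$, denoted by $\tilde q_0$ and $\tilde q_1$, and*
$$\boxed{\ \tilde q_0<q^{AT}_h<q_-<\bar q<q_+<q^{AT}_\beta<1-\frac{1-\bar q}{A}<\tilde q_1 .\ }$$

### Gaussian averages

We repeatedly use two standard facts.

*Reweighting.* Multiplying a weight on $(0,\infty)$ by a positive nondecreasing function raises the normalized average of every nondecreasing function.

*Maximum principle.* Suppose that $f_t\ge\frac12f''+bf'+cf$ on a line or half-line, with $b\operatorname{sgn}x$ and $c$ bounded above. If $f$ grows at most linearly and is nonnegative on the parabolic boundary, then $f\ge0$.

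Let $Y$ be Gaussian with mean $\lambda v\ge0$ and variance $v$, and put $M_\lambda=\tanh\lambda Y$. Its symmetrized density is proportional to $\cosh(\lambda x)e^{-x^2/2v}$. Hence, for odd $f$,
$$\mathbb Ef(Y)=\mathbb E[M_\lambda f(Y)],\qquad \mathbb Ef'(Y)=\mathbb E[(Y/v-\lambda M_\lambda)f(Y)].\tag{2.3}$$
Let $a,b$ be odd with $a'>0$. Taking $f=b^2a'/a$ gives Picone's identity
$$\mathbb E\,b'^2=\mathbb E[b^2V_a]+\mathbb E\Big(b'-\frac{ba'}{a}\Big)^2,\qquad V_a=\frac{-a''+(x/v-\lambda\tanh\lambda x)a'}{a}.\tag{2.4}$$
For $a(x)=x$, and with $\varepsilon_b=xb'/b$, it reads
$$\mathbb E\,b'^2-\frac1v\mathbb E\,b^2=\mathbb E\Big[\frac{b^2}{Y^2}\big((1-\varepsilon_b)^2-\lambda YM_\lambda\big)\Big].\tag{2.5}$$

Write $M=\tanh Y$, $S=1-M^2$, $\varepsilon=YS/M\in(0,1]$, and
$$B=\mathbb E[M^2S],\qquad C=\mathbb E[S^2],\qquad D=\mathbb E[YMS],\qquad F=\mathbb E[MS].$$
We use $M,S,M_\lambda,\varepsilon$ also for the corresponding functions of a real variable. Equation (2.3) with $f=MS$ gives
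$$C=2B+D/v-\lambda F.\tag{2.6}$$
At fixed mean, therefore, $\partial_v\mathbb EM^2=C-2B<\mathbb EM^2/v$. This is the Latała-Guerra lemma [15]. It shows that $\bar q$ is unique, smooth, and strictly increasing in $\beta$ and in $h$.

The RS solution corresponds to
$$v=\beta^2\bar q,\qquad \lambda=h/(\beta\bar q),\qquad \bar q=\mathbb EM^2,\qquad A=vC/\bar q.\tag{2.7}$$

### Admissible profiles

For a smooth odd function $a$ with $a'>0$ and $a(\infty)=1$, define
$$\zeta=-\frac{a''}{2a'},\qquad \Lambda=\zeta'+\zeta^2,\qquad \ell^2=\zeta'(0),\qquad p=a'(0).$$
We call $a$ *admissible* if, on $x>0$, $\Lambda$ is nondecreasing and $\zeta/x$ is nonincreasing. For example, $\tanh cx$ is admissible, with $\Lambda\equiv c^2$.

**Lemma 1.** *Each $a(t,\cdot)$ is admissible, $p(t)$ is nondecreasing, and $\gamma(t)p(t)\le\ell(t)^2$. Every admissible $a$ has the following properties on $x>0$.*

1. *$\frac\pi4p^2\le\ell^2\le p^2$.*
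2. *If $0<\lambda<\ell$, then $\zeta\ge\lambda\tanh\lambda x$, the functions $xa'/a$ and $a'\sinh(2\lambda x)/a$ are nonincreasing, and $a/\tanh\lambda x$ decreases strictly from $p/\lambda$ to $1$.*
3. *For $c>0$, the function $a-\tanh cx$ changes sign at most once, and only from negative to positive.*

**Lemma 2.** *If $a$ is admissible and $v\,\mathbb E\,a'(Y)^2\ge\mathbb E\,a(Y)^2$, then $\lambda^2<\frac35\ell^2$. If $a=\tanh cx$, then $\lambda^2<c^2/3$. In particular, $A\ge1$ implies $\lambda^2<1/3$ in (2.7).*

Shape inequalities of this kind, and the idea of using them to bound $\lambda$, are due to Lopatto [11, 12]. Appendix A proves the versions needed here.

## 3 The lower edge

Up to time $q_-$ the field has no drift. Thus $Y=X_{q_-}$ is Gaussian, with $v=q_-$ and $\lambda=h/q_-$. Let $a=a(q_-,\cdot)$. By (P2) and Lemma 2,
$$h^2<\tfrac35\,\ell(q_-)^2q_-^2,\tag{3.1}$$
so that $\lambda<\ell$.

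The idea is to replace $a$ by a hyperbolic tangent with the same second moment. Choose $c$ such that $b=\tanh cx$ satisfies $\mathbb Eb^2=q_-$. This says that $q_-=\bar q(c,h)$.

The function $a$ is not a hyperbolic tangent. Otherwise its tails would force $a=\tanh\beta x$ by (P3), and (P2) would give $A=1$. Since (P3) also gives $|a|\le|\tanh\beta x|$, we have $c<\beta$.

We claim that $V_a$ is nonincreasing on $x>0$. Write
$$V_a=\frac{xa'}{va}+\frac{a'\sinh2\lambda x}{a}\,R,\qquad R=\frac{2\zeta}{\sinh2\lambda x}-\frac\lambda2\operatorname{sech}^2\lambda x .$$
By Lemma 1, it suffices to show that $R$ is positive and decreasing. Positivity follows from $2\zeta/\sinh2\lambda x\ge\lambda\operatorname{sech}^2\lambda x$. This inequality and $\zeta'\le\zeta/x$ also give
$$R'\le\lambda\operatorname{sech}^2(\lambda x)\Big(\frac1x-2\lambda\coth2\lambda x+\lambda\tanh\lambda x\Big)=\lambda\operatorname{sech}^2(\lambda x)\Big(\frac1x-\lambda\coth\lambda x\Big)<0 .$$

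The function $b^2-a^2$ has mean zero and changes sign once, from positive to negative, at some $x_0$. Therefore $\mathbb E[(b^2-a^2)(V_a-V_a(x_0))]\ge0$. Since $b/a$ is not constant, two applications of (2.4) give
$$A(c,h)=\mathbb E\,b'^2>\mathbb E[b^2V_a]\ge\mathbb E[a^2V_a]=\mathbb E\,a'^2=1 .$$
Thus $q_-$ is the RS overlap at a higher temperature which is still below the AT line. We have $\beta_{AT}(h)<c<\beta$, and hence
$$q^{AT}_h<q_-<\bar q .\tag{3.2}$$

## 4 The upper edge

At time $q_+$ the roles are reversed: the profile is $\tanh\beta x$, but the field is not Gaussian. We compare it with Gaussians of the same variance parameter and larger mean.

For $t\in[q_-,q_+]$ and $x\ge0$, let
$$\Pi(t,x)=\mathbb P(|X_t|>x),\qquad G(t,x;k)=\mathbb P(|k+z\sqrt t|>x).$$
At $q_+$ we give $\gamma$ its left limit. By (P1) these functions are smooth, and
$$\Pi_t=\tfrac12\Pi''-\gamma a\Pi',\qquad G_t=\tfrac12G'',\qquad G_k=-\tanh(kx/t)\,G'.$$
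We first bound the *effective field* $k(t,x)$, defined by $\Pi(t,x)=G(t,x;k(t,x))$, and then show that it is nonincreasing in $x$.

### Bounds on the effective field

Set
$$k_-(t)=h+\int_{q_-}^t\gamma(s)\,ds,\qquad k_+(t)^2=h^2+2\int_{q_-}^ts\,\gamma(s)p(s)\,ds .$$
For $q_-\le s\le t$, Lemma 1 gives
$$\gamma(s)p(s)\le\ell(t)^2,\qquad \tfrac35\ell(q_-)^2\le\tfrac35p(t)^2\le\ell(t)^2 .$$
Together with (3.1), this yields
$$k_+(t)<t\,\ell(t).\tag{4.1}$$
In particular $\dot k_+=\gamma pt/k_+\ge\gamma$, so $k_-\le k_+$. By Lemma 1(2), for $t>q_-$ and $x>0$,
$$\dot k_-\tanh(k_-x/t)<\gamma a\le\dot k_+\tanh(k_+x/t).$$

The difference $f=G(t,x;k_\pm(t))-\Pi$ vanishes at $t=q_-$ and at $x=0$. It solves
$$f_t=\tfrac12f''-\gamma af'+\big(\dot k_\pm\tanh(k_\pm x/t)-\gamma a\big)|G'| .$$
By the maximum principle, $k(t,x)$ is well defined and
$$k_-(t)\le k(t,x)\le k_+(t).$$
The first inequality is strict for $t>q_-$ and $x>0$, because the source is then nonzero.

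Next, $|X_t-h-W_t|\le k_-(t)-h$, so $\Pi(t,x)\le2\,\mathbb P(k_-+z\sqrt t>x)$. For any $\delta>0$ and all large $x$, uniformly in $t$, this is less than $G(t,x;k_-+\delta)$. Hence
$$k(t,x)\to k_-(t)\quad\text{as }x\to\infty,\text{ uniformly in }t.\tag{4.2}$$

### Monotonicity of the effective field

The implicit function theorem, applied to $(1-\Pi)/x=(1-G)/x$, shows that $k$ extends to a smooth even function of $x$. Substitution in the equation for $\Pi$ gives
$$k_t=\tfrac12k''+\Big(\frac{k\coth(kx/t)-x}{t}-\gamma a\Big)k'+\frac{x\coth(kx/t)-k}{2t}\,k'^2+\frac{\gamma a}{\tanh(kx/t)} .$$
At a point $x>0$ where $k'=0$, only the first and last terms remain. At $x=0$ the equation becomes $k_t=\frac32k''+\gamma pt/k$.

Fix $\delta>0$, and suppose that
$$k(t,y)-k(t,x)-\delta(t-q_-),\qquad 0\le x\le y,$$
has a positive supremum. By (4.2) and $k\ge k_-$, it is attained, necessarily with $t>q_-$ and $x<y$. At the maximizer,
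$$k'(t,x)=k'(t,y)=0,\qquad k''(t,y)\le0\le k''(t,x),$$
also when $x=0$, by evenness. Since $k(t,y)>k(t,x)$, we obtain
$$\delta\le k_t(t,y)-k_t(t,x)\le\gamma\Big[\frac{a(t,y)}{\tanh(k(t,x)y/t)}-\frac{a(t,x)}{\tanh(k(t,x)x/t)}\Big]\le0 .$$
The last step uses (4.1) and Lemma 1(2). This contradiction shows that $k(t,\cdot)$ is nonincreasing on $[0,\infty)$.

### Comparison at $t=q_+$

Choose a constant $k_*$ such that $\mathbb E\tanh^2(\beta(k_*+z\sqrt{q_+}))=q_+$. By (P2) and the bounds on $k$, it exists and exceeds $k_-(q_+)>h$. By construction, $q_+=\bar q(\beta,k_*)$.

Put $f=\Pi(q_+,\cdot)-G(q_+,\cdot\,;k_*)$. This function is not identically zero, by (4.2), and
$$\int_0^\infty f\,d(\tanh^2\beta x)=0 .$$
Since $k(q_+,\cdot)$ is nonincreasing, $f$ changes sign once, from positive to negative. Using (P2) and integrating by parts,
$$A(\beta,k_*)-1=2\beta^2\int_0^\infty f\operatorname{sech}^2(\beta x)\,d(\tanh^2\beta x)>0 .$$
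Thus $q_+$ is the RS overlap at a stronger field which is still below the AT line. We have $h<k_*<h_{AT}(\beta)$, and hence
$$\bar q<q_+<q^{AT}_\beta .\tag{4.3}$$

The bound extends to zero field. For $\beta>1$, the overlap $\bar q$ has a positive limit as $h\downarrow0$, so (2.5) with $\lambda=0$ gives $A>1$ for small $h$. The Parisi measure is weakly continuous in $h$, by uniqueness of the minimizer. Consequently the zero-field Parisi measure is supported in $[0,q^{AT}_\beta]$.

## 5 Expanding around $\theta=1$

We now use the variables (2.7), with $\lambda^2<1/3$. We show that $1-(1-\bar q)/A$ separates $q^{AT}_\beta$ from $\tilde q_1$.

### Comparison with the AT line

Let $Q(\lambda,v)=\mathbb EM^2$. It increases with $\lambda$, and (2.6) gives $v\partial_vQ=D+\lambda vF$. We claim that $Q/v$ is strictly decreasing in $v$ whenever $\lambda^2<1/3$.

Apply (2.3) to
$$f(x)=\frac{\lambda}{\cosh\lambda x}\int_0^x\sinh(\lambda y)\tanh y\operatorname{sech}^2y\,dy .$$
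Since $f'+\lambda M_\lambda f=\lambda M_\lambda MS$, we get $\lambda vF=\mathbb E[Yf(Y)]$. For $x>0$, the bounds $\sinh\lambda y\le\lambda\sinh y$ and $\lambda x/\cosh\lambda x\le M$ give
$$xf(x)\le\lambda M\int_0^M\frac{m^2\,dm}{\sqrt{1-m^2}}\le\frac\pi4\lambda M^4<\frac23M^4\le M(M-xS).$$
The last inequality follows from $M-xS=\int_0^x2yMS\,dy\ge\frac23M^3$. Taking expectations gives $\lambda vF<Q-D$, which proves the claim.

Let $(\lambda_*,v_*)$ be the variables (2.7) at $(\beta,h_{AT}(\beta))$. Then $v<v_*$ and $\lambda_*^2<1/3$. If $\lambda\ge\lambda_*$, we would have
$$\beta^{-2}=Q(\lambda,v)/v\ge Q(\lambda_*,v)/v>Q(\lambda_*,v_*)/v_*=\beta^{-2},$$
which is impossible. So $\lambda<\lambda_*$ as well.

The symmetrized density at $(\lambda_*,v_*)$ is therefore an increasing reweighting of that at $(\lambda,v)$, and this strictly lowers $\mathbb ES^2/\mathbb ES$. Since this ratio equals $A/(\beta^2(1-\bar q))$, we conclude that
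$$1-q^{AT}_\beta>\frac{1-\bar q}{A}.\tag{5.1}$$

### The root $\tilde q_1$

Put $s=\beta^2(x-\bar q)$ and $v_s=v+s$. Let $\varrho$ be the symmetrized density of $Y$, and $\phi_s$ the heat kernel of variance $s$. Then
$$U(s):=1-\Gamma_1(x)=\int\varrho_s(y)\operatorname{sech}y\,dy,\qquad \varrho_s=e^{-s/2}\,\phi_s*(\varrho/\cosh).$$
This representation is also used in [10]. Completing the square,
$$\varrho_s(y)\propto e^{-y^2/2v_s}\,\mathbb E\,\psi\Big(\frac{v}{v_s}y+z\sqrt{\frac{vs}{v_s}}\Big),\qquad\psi(y)=\frac{\cosh\lambda y}{\cosh y}.$$
The function $\psi$ is even and nonincreasing in $|y|$, and $(\log\psi)''\ge-1$. Gaussian averaging and the rescaling by $v/v_s\le1$ preserve these properties. Hence $\eta=-\varrho_s'/\varrho_s$ satisfies
$$y/v_s\le\eta(y)\le(1+1/v_s)\,y,\qquad y>0 .$$

Let $\langle\cdot\rangle_j$ be the normalized average with weight $\varrho_s\operatorname{sech}^j$. Integration by parts gives
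$$1=(j+1)\langle M^2\rangle_j+\langle\eta M\rangle_j .$$
As $\varrho_s$ is nonincreasing in $|y|$, reweighting bounds $\langle yM\rangle_3/\langle M^2\rangle_3$ by its value for constant $\varrho_s$, which is $4/3$. Consequently
$$\langle M^2\rangle_1\le\frac1{2+1/v_s},\qquad\frac{3}{16+4/v_s}\le\langle M^2\rangle_3\le\frac14 .$$
In particular, $3\langle M^2\rangle_3>\langle M^2\rangle_1$.

Differentiating in $s$, we find
$$U'=-U\big(1-\langle M^2\rangle_1\big),\qquad U''=|U'|\big(2-6\langle M^2\rangle_3\big).$$
It follows that $0<UU''<2U'^2$, so both $U$ and $1/U$ are strictly convex.

Thus $\Gamma_1$ is strictly concave, with $\Gamma_1(\bar q)=\bar q$, $\Gamma_1'(\bar q)=A>1$ and $\Gamma_1(1)<1$. It has exactly one further fixed point $\tilde q_1$. The tangent inequality for $1/U$ at $s=0$ gives
$$\frac1{1-\tilde q_1}>\frac1{1-\bar q}+\frac{A(\tilde q_1-\bar q)}{(1-\bar q)^2},$$
that is,
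$$1-\tilde q_1<\frac{1-\bar q}{A}.\tag{5.2}$$
Inequalities (3.2), (4.3), (5.1) and (5.2), together with $\tilde q_0<q^{AT}_h$ from Appendix B, prove the Theorem.

## 6 Discussion

We have shown that the two roots produced by the expansions of [1] bound the equilibrium overlaps of the SK model throughout the broken phase in a positive field. Between these roots and the true edges lie the two Parisi-Toulouse projections. None of the bounds requires solving the Parisi equation.

Comparison with the non-rigorous values of [6] indicates that the inner bounds are very tight:

* At $T=0.6$ and zero field, our upper bound is $0.50689$, against $q_+\approx0.50504$.
* As $T\to0$, it gives $1-q_+\ge(\frac32+o(1))T^2$, against a coefficient close to $1.60$ at zero field.
* The difference $q_--q_h^{AT}$ is reported there to be of order $10^{-2}$ even at zero temperature.

The enclosure is not a formal consequence of the variational principle. Its lower half fails for the Ising $P$-spin model with $P\ge3$. To see this, absorb $\beta$ into the covariance function $\xi$ and the field $h$, and take a temperature at which the zero-field Parisi measure $\mu_0$ is not $\delta_0$. As $h\downarrow0$, the RS solution $\bar q\sim h^2$ is AT-stable, so $\bar q$ is the only root of its $\theta\to0$ equation. On the other hand, $0\in\operatorname{supp}\mu_0$ [2], so $q_-\to0$. Concavity of $a$ gives
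$$q_-\le p(q_-)^2\big(h^2+\xi'(q_-)\big),\qquad p(q_-)\to1-\int q\,d\mu_0<1 .$$
Hence $q_-<\bar q$ for small $h$.

We have not treated the Hopfield model, where the variance of the local field depends nonlinearly on the overlap distribution. Whether the same enclosure holds in its retrieval phase remains open.

## Appendix A Shape of the local magnetization

### Proof of Lemma 1

By (P3), it suffices to treat nondecreasing step functions $\gamma$, chosen to approximate the given one from above. Use the backward time $\tau=1-t$. On an interval where $\gamma$ is constant, put
$$n=\zeta-\gamma a,\qquad j=n',\qquad b=\gamma a-2\zeta,\qquad d=\zeta-x\zeta' .$$
The equation for $a$ is $a_\tau=-na'$. Differentiating it gives
$$\zeta_\tau=\tfrac12n''-(\zeta n)'=\tfrac12\zeta''+b\zeta'+2\gamma a'\zeta .$$
Using $j'=\Lambda'-2\zeta j$, we then find $\Lambda_\tau=\frac12\Lambda''+b\Lambda'-3\zeta'j$, and
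$$\begin{aligned}
j_\tau&=\tfrac12j''+bj'-(\zeta'+j)j,\\
(\Lambda')_\tau&=\tfrac12(\Lambda')''+b(\Lambda')'-4(\zeta'+j)\Lambda'+12\,\zeta\zeta'j,\\
d_\tau&=\tfrac12d''+(b-1/x)d'-2jd+\gamma(a-xa')\zeta'+4\gamma xa'\zeta^2 .
\end{aligned}$$
By (P3), the maximum principle applies to these three equations.

Initially $j=(\beta-\gamma)a'\ge0$. The first equation preserves this sign, and $j$ increases at each jump of $\gamma$, because $\gamma$ decreases with $\tau$. Thus $\zeta'\ge\gamma a'\ge0$. At $x=0$ this gives $\gamma p\le\ell^2$ and $p_\tau=-j(0)p\le0$.

On $x>0$ we now have $\zeta\ge0$, so $a$ is concave and $a\ge xa'$. The sources in the last two equations are therefore nonnegative. Both $\Lambda'$ and $d$ vanish at $x=0$ and are initially nonnegative on $x>0$. They remain so, which is admissibility.

Now let $a$ be any admissible profile. From $\zeta\le\ell^2x$ we get
$$a'(y)\le a'(x)\,e^{\ell^2(x^2-y^2)},\qquad0\le y\le x.\tag{A.1}$$
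In particular $a'(x)\ge pe^{-\ell^2x^2}$. Since $\int_0^\infty a'=1$, this gives $\ell>0$ and $\ell^2\ge\frac\pi4p^2$.

The functions $f=(a')^{-1/2}$ and $af$ both solve $u''=\Lambda u$, and $f'/f=\zeta$. For $0<\lambda<\ell$ we have $\Lambda>\lambda^2$. Taking Wronskians shows that $f/\cosh\lambda x$ and $af/\sinh\lambda x$ are strictly increasing.

The first of these facts gives $\zeta\ge\lambda\tanh\lambda x$. It also shows that $a'/\operatorname{sech}^2\lambda x$ is strictly decreasing, and hence so is $a/\tanh\lambda x$. This implies $\ell\le p$. The product of the two increasing functions is $2a/(a'\sinh2\lambda x)$, and the limit $\lambda\to0$ gives the statement on $xa'/a$. This proves (1) and (2).

For (3), the Wronskian of $f$ and $\cosh cx$ vanishes at $0$ and has derivative $(\Lambda-c^2)f\cosh cx$. Hence $a'/\operatorname{sech}^2cx$ first increases and then decreases, where either part may be absent. The derivative of $a-\tanh cx$ thus has at most the successive signs $-,+,-$. Since $a-\tanh cx$ vanishes at $0$ and at $\infty$, (3) follows. ∎

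### Proof of Lemma 2

Put $w=\frac23\ell^2x^2$. For $w<5/3$, (A.1) gives
$$\frac1{\varepsilon_a}\le\int_0^1e^{\ell^2x^2(1-r^2)}dr=\sum_{n\ge0}\frac{(3w)^n}{(2n+1)!!}\le1+\frac{w}{1-0.6w}.$$
Thus $0\le1-\varepsilon_a\le\min\{1,\,w/(1+0.4w)\}$ for all $w$.

If $\lambda^2\ge\frac35\ell^2$, the inequality $y\tanh y\ge y^2/(1+y^2/3)$ gives
$$\lambda x\tanh\lambda x\ge\frac{0.9w}{1+0.3w}\ge(1-\varepsilon_a)^2 .$$
For $w\le5/3$, the last step follows from $0.28w+0.156w^2\le0.9$. For larger $w$, the middle term exceeds $1$. The inequality is strict for small $x>0$, so (2.5) contradicts the hypothesis.

For $a=\tanh cx$ we have $\ell=c$ and $\varepsilon_a=y/\sinh y$, with $y=2cx$. Comparing Taylor coefficients gives $(1-y^2/20)\sinh y\le y(1+7y^2/60)$, and therefore
$$1-\varepsilon_a\le\frac{w}{1+0.7w}.\tag{A.2}$$
If $\lambda^2\ge c^2/3$, then
$$\lambda x\tanh\lambda x\ge\frac{w/2}{1+w/6}>\frac{w^2}{(1+0.7w)^2},$$
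because $1-0.6w+\frac{47}{300}w^2>0$. Again (2.5) gives a contradiction. ∎

## Appendix B Expanding around $\theta=0$

We use the variables (2.7). Let $Y_1,Y_2$ be jointly Gaussian copies of $Y$ with correlation $\rho=x/\bar q$, and let subscripts $1,2$ denote evaluation at these variables. Then
$$\Gamma_0(x)=\mathbb E[M_1M_2],\qquad\Gamma_0'(x)=\beta^2\,\mathbb E[S_1S_2].$$
The Hermite expansion shows that $\Gamma_0$ is a power series in $x$ with nonnegative coefficients, and that it is strictly convex (compare [4]). Also $\Gamma_0(0)>0$, $\Gamma_0(\bar q)=\bar q$ and $\Gamma_0'(\bar q)=A$. Hence a second fixed point $\tilde q_0\in(0,\bar q)$ exists if and only if $A>1$. It is unique and satisfies $\Gamma_0'(\tilde q_0)<1$, so it is smooth in $\beta$.

We shall prove that
$$A>1\ \text{ and }\ h\le\beta\tilde q_0\quad\Longrightarrow\quad\partial_\beta\tilde q_0<0.\tag{B.1}$$

To see that this suffices, let $(\beta_1,\beta_2)$ be a component of $\{\beta:A(\beta,h)>1\}$, and put $q_*=\bar q(\beta_1,h)$. Lemma 2 gives $h<\beta_1q_*$. By (B.1), $\tilde q_0$ is strictly decreasing wherever $\tilde q_0\ge q_*$. Since $\tilde q_0<\bar q$ and $\bar q\to q_*$ as $\beta\downarrow\beta_1$, we have $\tilde q_0<q_*$ on the whole component.

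If $\beta_2$ were finite, a limit point of $\tilde q_0$ would be a fixed point smaller than $\bar q(\beta_2,h)$, forcing $A(\beta_2,h)>1$. So $\beta_2=\infty$ and $\beta_1=\beta_{AT}(h)$. This gives $\tilde q_0<q_h^{AT}$.

### Reduction to one integral

Take $x=\tilde q_0$. The hypothesis of (B.1) is then $\lambda\le\rho$. Define
$$\hat B=\frac{\mathbb E[M_1S_1M_2]}\rho,\qquad\hat C=\mathbb E[S_1S_2],\qquad\hat D=\frac{\mathbb E[Y_1S_1M_2]}\rho,\qquad\hat F=\frac{\mathbb E[S_1M_2]}\rho .$$
Gaussian integration by parts shows that these quantities also satisfy (2.6). Write $\Delta B=B-\hat B$, and similarly for the others.

Differentiate $\Gamma_0$ at fixed $x$ and $h$, including the dependence of $\bar q$ on $\beta$. This gives
$$\frac{d\Gamma_0}{d\beta}=\frac{2\rho}\beta\Big[\hat D-\frac{2\hat BD}{\beta^{-2}-C+2B}\Big],$$
where the denominator is positive by the Latała-Guerra lemma. We need this derivative to be negative.

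The convex function $\Gamma_0'$ has average $1$ on $[\tilde q_0,\bar q]$. Therefore $\beta^{-2}\le(C+\hat C)/2$, and
$$\beta^{-2}-C+2B\le2B-\Delta B-\frac{\Delta D}{2v}+\frac\lambda2\Delta F .$$
Since $\hat D>0$, as seen below, it is enough to prove
$$\kappa\,\Delta D-\Delta B-\frac\lambda2\Delta F>0,\qquad\kappa=\frac{2\hat B}{\hat D}+\frac1{2v}.\tag{B.2}$$

Let $\Xi$ be Gaussian with mean $(1-\rho)\lambda v$ and variance $(1-\rho^2)v$. The odd and even parts of $\mathbb E[M_2|Y_1=y]=\mathbb E\tanh(\rho y+\Xi)$ are
$$m_o(y)=\mathbb E\frac{\sinh2\rho y}{\cosh2\rho y+\cosh2\Xi},\qquad m_e(y)=\mathbb E\frac{\sinh2\Xi}{\cosh2\rho y+\cosh2\Xi}\ge0 .$$
Put $\chi=(m_o+M_\lambda m_e)/\rho$, which is odd and positive on $y>0$. By (2.3),
$$\mathbb E[f(Y_1)M_2]=\rho\,\mathbb E[f\chi]\qquad\text{for odd }f.\tag{B.3}$$
In particular $\hat B=\mathbb E[MS\chi]$ and $\hat D=\mathbb E[YS\chi]$. The fixed-point equation becomes $\mathbb E[M(M-\chi)]=0$. Moreover, $m_e\ge0$ gives
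$$\rho\hat F=\mathbb E[S(m_e+M_\lambda m_o)]\ge\rho\,\mathbb E[SM_\lambda\chi].$$
Hence the left side of (B.2) is at least
$$\mathbb E\big[\Psi M^2(1-\chi/M)\big],\qquad\Psi=\kappa\varepsilon-S-\frac{\lambda SM_\lambda}{2M}.\tag{B.4}$$

### Two monotonicity properties

First, $\chi/M$ is strictly increasing on $y>0$. Indeed, (2.3) applied to $\Xi$, with $\lambda'=\lambda/(1+\rho)<1$, gives
$$\frac{\rho\chi(y)}{\tanh\rho y}=1-\mathbb E\,\frac{\sinh2\Xi\,\Big(\tanh\Xi-\tanh(\lambda'\Xi)\dfrac{\tanh\lambda y}{\tanh\rho y}\Big)}{\cosh2\rho y+\cosh2\Xi}.$$
Because $\lambda\le\rho$, the numerator is nonnegative and nonincreasing in $y$. So the left side is increasing, as is $\tanh(\rho y)/\tanh y$.

Second, $\chi$ is concave on $y>0$. Put $s=(1-\rho)v$, and write $Y_1,Y_2$ as a common Gaussian variable plus independent increments of variance $s$. Symmetrizing the common variable and conditioning on $Y_1$ in (B.3) gives $\rho\chi(y)=u(\rho s,\rho y)$, where
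$$u(r,\cdot)=\frac{\phi_r*\big[(\phi_s*\tanh)\cosh(\lambda\,\cdot/\rho)\big]}{\phi_r*\cosh(\lambda\,\cdot/\rho)} .$$
This function solves $u_r=\frac12u''+bu'$, with $b(y)=(\lambda/\rho)\tanh(\lambda y/\rho)$. The maximum principle gives $u'\ge0$. The equation for $-u''$ then has source $-b''u'\ge0$ on $y>0$, so concavity is preserved there. The initial datum $\phi_s*\tanh$ is concave on $y>0$ by the same argument with $b=0$.

In particular, $\chi/y$ is nonincreasing. The ratio $\hat B/\hat D$ is the average of the decreasing function $M/y$ with weight $yS\chi\varrho$. Reweighting therefore gives
$$\frac{\hat B}{\hat D}\ge\omega:=\frac{D}{\mathbb E[Y^2S]} .$$

### The sign of the integral

Let $\bar\Psi=\mathbb E[\Psi M^2]/\bar q$. We have $D<\bar q$, and the Cauchy-Schwarz inequality gives $\omega D\le B$. Using these facts and (2.6),
$$\begin{aligned}
\bar q\,\big(\Psi(0)-\bar\Psi\big)&=\kappa(\bar q-D)-\Big(1+\frac{\lambda^2}2\Big)\bar q+B+\frac\lambda2F\\
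&\ge\bar q\,\Big(2\omega-1-\frac W2\Big),\qquad W:=\lambda^2+\frac C{\bar q}-\frac1v .
\end{aligned}$$
This is positive by Appendix C.

On $y>0$, the sign of $\Psi-\bar\Psi$ is that of
$$f(y)=\kappa y-M-\frac\lambda2M_\lambda-\frac{\bar\Psi}2\sinh2y .$$
Here $f(0)=0$ and $f'(0)=\Psi(0)-\bar\Psi>0$. Furthermore,
$$\frac{f''}{\sinh2y}=S^2+\frac{\lambda^3M_\lambda(1-M_\lambda^2)}{\sinh2y}-2\bar\Psi$$
is decreasing, so $f$ is first convex and then concave, where either part may be absent. Since $\mathbb E[(\Psi-\bar\Psi)M^2]=0$, the function $\Psi-\bar\Psi$ changes sign exactly once, from positive to negative, at some $y_0$.

Using also $\mathbb E[M(M-\chi)]=0$, we can rewrite (B.4) as
$$\mathbb E\Big[(\Psi-\bar\Psi)\,M^2\Big(\frac{\chi(y_0)}{M(y_0)}-\frac\chi M\Big)\Big]>0 .$$
This proves (B.2), and hence (B.1). ∎

## Appendix C An inequality for replica-symmetric averages

We show that $A\ge1$ implies $2\omega>1+W/2$. Recall that $\lambda^2<1/3$, and that $\omega$ is the average of the decreasing function $M/y$ with weight $y^2S\varrho$.

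**The case $\lambda^2v\le1$.** Here $\varrho$ is nonincreasing on $y>0$, so
$$2\omega\ge\frac{2\int yMS\,dy}{\int y^2S\,dy}=\frac{12}{\pi^2}>1.215 .$$
Let $\langle\cdot\rangle$ be the normalized average with weight $M^2\varrho$. By (2.5),
$$W=\Big\langle\frac{(1-\varepsilon)^2}{y^2}\Big\rangle+\lambda^2-\Big\langle\frac{\lambda M_\lambda}y\Big\rangle .$$
By (A.2), the first term is at most $\frac23\sup_w w/(1+0.7w)^2=5/21<1/4$. Replacing the weight $M^2$ by $y^2$ lowers the last average, so
$$\Big\langle\frac{\lambda M_\lambda}y\Big\rangle\ge\frac{\lambda\,\mathbb E[YM_\lambda]}{\mathbb EY^2}=\frac{\lambda^2}{1+\lambda^2v}\ge\frac{\lambda^2}2 .$$
Thus $W<\frac14+\frac16$, and $1+W/2<1.209$.

**The case $\lambda^2v>1$.** Here $v>3$. Put $\eta^2=\lambda^2-1/v\in(0,1/3)$, so that $W=\eta^2+C/\bar q$.

Since $\lambda(\lambda y-\tanh\lambda y)$ increases with $\lambda$, the ratio $\varrho(y)/\cosh\eta y$ is nonincreasing on $y>0$. Its value at zero is $\varrho(0)=(2\pi ev)^{-1/2}e^{-\eta^2v/2}$. We use the integrals
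$$I(\eta)=\int S\cosh\eta y\,dy=\frac{\pi\eta}{\sin(\pi\eta/2)},\qquad\int S^2\cosh\eta y\,dy=\frac{4-\eta^2}6I(\eta).$$
Both increase with $\eta$. Their values at $\eta=1/\sqrt3$ give
$$1-\bar q\le2.31\,\varrho(0),\qquad C\le1.41\,\varrho(0).$$

The condition $A\ge1$ reads $1\le vC+1-\bar q$. It therefore implies
$$1<e^{\eta^2v}\le\frac{(1.41v+2.31)^2}{2\pi ev}<0.117v+0.49 .$$
Hence $v>4.3$. The inequality $\log y\le y/e$ then gives $\eta^2<0.09$. Also $\varrho(0)<0.117$, so $C/\bar q<0.23$. It follows that $1+W/2<1.16$.

Finally, $\varrho(y)/\cosh(0.3y)$ is nonincreasing on $y>0$. Reweighting gives
$$2\omega\ge\frac{I(0.3)+0.3\,I'(0.3)}{I''(0.3)}>1.164 .\qquad∎$$
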